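# Rewriting instance queries in stratified $\mathcal{ELI}^\bot$: a proof without derivations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arpasi, Bednarczyk and Ortiz introduced the stratified description logic $\mathcal{ELI}^\bot_\preceq$ and rewrote its instance queries into nested two-way regular path queries (N2RPQs). We give a shorter proof, which replaces their analysis of derivations by one finite model. We take $\top$ to be lowest in the stratification, in line with their convention on heights. We obtain one N2RPQ that is correct on every ABox consistent with the TBox, and another that detects inconsistency. Together they handle all ABoxes and give the NL bound on data complexity. The original statement asks for a single N2RPQ on all ABoxes, which is impossible for some TBoxes containing $\bot$. Our first query meets that requirement whenever any N2RPQ does.

## 1. Introduction

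Query rewriting compiles an ontology into a query that a database can evaluate on its own. For DL-Lite, first-order queries suffice [2], whereas $\mathcal{EL}$ is already PTime-hard in data complexity [3]. Graph query languages offer a target in between, since they express reachability and can still be evaluated in NL. Harmless linear $\mathcal{ELHI}$ [4] and a quasi-linear variant [5] were designed with this target in mind.

Arpasi, Bednarczyk and Ortiz [1] combine conjunction, inverse roles and recursion by stratifying the symbols of the TBox. Their main theorem [1, Thm. 3.3] rewrites instance queries in the resulting logic $\mathcal{ELI}^\bot_\preceq$ into N2RPQs. Their automata have seven kinds of transitions, and their completeness proof has four stages. It turns entailments into derivations, rearranges these into stratified derivations, analyses anonymous individuals through an implication graph, and translates the result into runs.

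We know of no other proof of this theorem. Carral, Gruson and Manière [6] give a rewritability criterion for Horn-$\mathcal{ALCHI}$, but it excludes dependency cycles through both a role and a conjunction, which $\mathcal{ELI}^\bot_\preceq$ permits (Example 3.5). Lutz and Sabellek [7] characterise rewritability into linear Datalog by bounded pathwidth. To apply their result one would still have to bound the pathwidth, and the target language is different.

In this paper we prove the theorem without derivations, a chase or a universal model. Call an entailed inclusion *linear* if no premise is higher than its conclusion and at most one is equally high. A nested automaton can apply such inclusions directly. We show that the $\bot$-free sets of concepts closed under them form a model of the TBox. This takes one short lemma (Lemma 5.3). Completeness follows by sending each individual to the set of concepts whose automata accept there. The only external result used is the decidability of subsumption, which makes the construction effective and which [1] also needs.

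Several ingredients are borrowed. Automata that reason backwards, call automata for lower concepts and use entailment to define transitions come from [1]. Concepts serve as states in [6]. Compiling existential axioms into entailed inclusions is standard for Horn logics [8, 9]. Models made of types go back to Pratt [10], and mapping an ABox into such a model is the template method of [11]. Our contribution is the observation that closure under linear inclusions already yields a model, and its proof.

## 2. Preliminaries

We use standard notation and semantics [12].

**DLs.** A *role* $s$ is a role name $r$ or its inverse $\bar r$, with $\bar{\bar r}=r$. Concepts of $\mathcal{ELI}^\bot$ are built from concept names, $\top$ and $\bot$ using $C\sqcap D$ and $\exists s.C$. We identify a finite set of concepts with its conjunction, so $\emptyset$ stands for $\top$.

**KBs.** An ABox $\mathcal A$ is a finite non-empty set of assertions $B(a)$ and $s(a,b)$, and $\mathsf{ind}(\mathcal A)$ is its set of individuals. A TBox $\mathcal T$ in *normal form* is a finite set of inclusions (GCIs) of the forms
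$$A\sqsubseteq B,\qquad A\sqcap B\sqsubseteq C,\qquad A\sqsubseteq\exists s.D,\qquad \exists s.D\sqsubseteq B.$$
Here $A,B,C,D$ are concept names, $\top$ or $\bot$, except that conjuncts are concept names and $\exists s.\bot$ is replaced by $\bot$. We discard the tautologies with left-hand side $\bot$ or right-hand side $\top$.

The set $\mathsf{con}(\mathcal T)$ consists of $\top$, $\bot$ and the concept names of $\mathcal T$. The set $\mathsf{rol}(\mathcal T)$ consists of its role names and their inverses. Whether $\mathcal T\models C\sqsubseteq D$ is decidable in exponential time, even in the larger logic $\mathcal{SHIQ}$ [13]. As in [1], distinct individual names may denote the same element.

**Automata and paths.** A *nested NFA* is a finite automaton whose letters are roles, tests $C?$ with $C$ a concept name or $\top$, and tests $\mathfrak B?$ with $\mathfrak B$ a previously constructed nested NFA. A *run* from an element $d$ of an interpretation $\mathcal I$ starts at $d$ in the initial state and takes zero or more transitions. A letter $s$ moves along $s^{\mathcal I}$. A test stays at the current element $e$: the test $C?$ requires $e\in C^{\mathcal I}$, and $\mathfrak B?$ requires an accepting run of $\mathfrak B$ from $e$. A run is *accepting* if it ends in an accepting state.

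**Queries.** An *instance query* is $A(a)$ with $A$ a concept name. We assume that $A$ occurs in $\mathcal T$, adding $A\sqsubseteq A$ if necessary. An N2RPQ $q(a)=\exists x\,\mathfrak A(a,x)$ holds in $\mathcal I$ if $\mathfrak A$ has an accepting run from $a^{\mathcal I}$.

An ABox containing an assertion $\bot(b)$ entails every query, so our results are trivial for it, and we exclude such assertions from now on. Then $\mathcal A$, read as an interpretation, is a model of $\mathcal A$ that maps homomorphically into all others. Homomorphisms preserve runs, so $\mathcal A\models q(a)$ means that there is an accepting run in $\mathcal A$ itself.

## 3. The Logic and the Rewriting

It is convenient to state stratification with numerical heights.

**Definition 3.1.** A TBox $\mathcal T$ in normal form is *stratified* if there is a *height function* $h\colon\mathsf{con}(\mathcal T)\cup\mathsf{rol}(\mathcal T)\to\mathbb N$ such that $\top$ is the unique lowest symbol, $\bot$ is the unique highest symbol, $h(s)=h(\bar s)$ for all roles, and the GCIs of $\mathcal T$ satisfy the following.

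- **(S1)** For $A\sqsubseteq B$: $h(A)\le h(B)$.
- **(S2)** For $A\sqcap B\sqsubseteq C$: $h(A)\le h(C)$ and $h(B)\le h(C)$, with at least one inequality strict.
- **(S3)** For $A\sqsubseteq\exists s.D$: $h(A)\le h(s)$, and either $D=\top$ or $h(A)\le h(D)$.
- **(S4)** For $\exists s.D\sqsubseteq B$: $h(s)\le h(B)$, and either $D=B$ or $h(D)<h(B)$. ◀

This covers $\mathcal{ELI}^\bot_\preceq$. In [1, Def. 3.1] the conditions use a preorder $\preceq$ in place of heights and apply only when $A,B,C$ are concept names. The fourth reads: $s\preceq D$, and either $D\prec B$ or $D\in\{B,\top\}$. Since [1] gives $\top$ height $0$, we take $\top$ to be $\preceq$-minimal. Remark 6.2 explains why such a convention is needed.

Given this preorder, let $h(\alpha)$ be the number of elements in a longest $\prec$-chain ending in $\alpha$. Then reset $h(\top)$ to $0$ and $h(\bot)$ to a new largest value. On concept names and roles, $h$ turns $\preceq$ into $\le$ and $\prec$ into $<$. In (S4), the inequality $h(s)\le h(B)$ follows from $s\preceq D\preceq B$ if $D\ne\top$, and from $h(s)=1$ if $D=\top$. The GCIs left unconstrained in [1] have left-hand side $\top$ or right-hand side $\bot$, and they satisfy our conditions automatically.

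**Theorem 3.2.** Given a stratified TBox $\mathcal T$ and a concept name $A$, one can compute N2RPQs $q_A$ and $q_\bot$ with the following properties.

1. For every ABox $\mathcal A$ consistent with $\mathcal T$ and every $a\in\mathsf{ind}(\mathcal A)$, we have $(\mathcal A,\mathcal T)\models A(a)$ if and only if $\mathcal A\models q_A(a)$.
2. An ABox $\mathcal A$ is inconsistent with $\mathcal T$ if and only if $\mathcal A\models q_\bot(b)$ for some $b\in\mathsf{ind}(\mathcal A)$.
3. If some N2RPQ satisfies the equivalence in item 1 on all ABoxes, then so does $q_A$. ◀

By items 1 and 2, the query $q_A(a)\lor\exists y\,q_\bot(y)$ is a rewriting on all ABoxes. The statement in [1] has neither this disjunct nor a consistency assumption, and it fails for some TBoxes (Example 6.1). Item 3 establishes that statement for every TBox and query for which it is true.

Fix $\mathcal T$ and $h$ from now on.

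**Definition 3.3.** Let $P\subseteq\mathsf{con}(\mathcal T)$ and $B\in\mathsf{con}(\mathcal T)$. We call $P\to B$ a *linear rule* if $\mathcal T\models P\sqsubseteq B$, every member of $P$ has height at most $h(B)$, and at most one member has height exactly $h(B)$. ◀

The rules $\emptyset\to\top$ and $\{B\}\to B$ are linear. By (S1) and (S2), so are all GCIs of $\mathcal T$ of the first two forms.

All our automata are parts of one labelled graph. Being in state $B$ means that $B$ remains to be verified at the current individual.

**Definition 3.4.** The graph has a state for each member of $\mathsf{con}(\mathcal T)$, joined as follows.

- **(data)** For each $B\ne\bot$, there is an edge from $B$ to $\top$ labelled $B?$.
- **(succ)** For each $\exists s.D\sqsubseteq B$ in $\mathcal T$, there is an edge from $B$ to $D$ labelled $s$.
- **(rule)** For each linear rule $P\to B$, let $C_1,\dots,C_k$ be the members of $P$ lower than $B$. Let $X$ be the remaining member, or $\top$ if there is none. There is a path from $B$ to $X$, through fresh states, labelled $\top?\;\mathfrak A_{C_1}?\cdots\mathfrak A_{C_k}?$.

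The automaton $\mathfrak A_B$ is the part of the graph reachable from $B$, with initial state $B$ and accepting state $\top$. We put $q_B(a):=\exists x\,\mathfrak A_B(a,x)$. ◀

The heights of the concepts along a path never increase, so $\mathfrak A_B$ contains a test $\mathfrak A_C?$ only if $h(C)<h(B)$. The nesting is therefore well founded. The graph is computable with one subsumption test for each pair $(P,B)$.

**Example 3.5.** Let $\mathcal T=\{\exists r.A\sqsubseteq A,\ \exists t.B\sqsubseteq B,\ B\sqsubseteq A,\ A\sqcap L\sqsubseteq B\}$, where $L,r,t$ have height $1$ and $A,B$ have height $2$. The graph has an $r$-loop at $A$ and a $t$-loop at $B$. A run may pass freely from $A$ to $B$, and may return where $\mathfrak A_L?$ succeeds. ◀

For an ABox $\mathcal A$ and $a\in\mathsf{ind}(\mathcal A)$, we write
$$S_a:=\{B\in\mathsf{con}(\mathcal T)\mid \mathcal A\models q_B(a)\}.$$

## 4. Soundness

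**Lemma 4.1.** If $B\in S_a$, then $a^{\mathcal I}\in B^{\mathcal I}$ for every model $\mathcal I$ of $(\mathcal A,\mathcal T)$. ◀

*Proof.* We use induction on $h(B)$ and, within it, on the length of an accepting run of $\mathfrak A_B$ from $a$. The case $B=\top$ is trivial. Otherwise, consider how the run begins.

- With (data), we have $B(a)\in\mathcal A$.
- With (succ) for $\exists s.D\sqsubseteq B$, the run moves to an $s$-neighbour $b$ and continues as a shorter accepting run of $\mathfrak A_D$. Hence $b^{\mathcal I}\in D^{\mathcal I}$, and the GCI applies.
- With (rule) for $P\to B$, the induction hypothesis applies to each test $\mathfrak A_{C_i}?$ and to the rest of the run from $X$. Hence $a^{\mathcal I}$ satisfies $P$, and therefore $B$. ∎

## 5. Completeness

We build a model in which each individual $a$ satisfies exactly those members of $\mathsf{con}(\mathcal T)$ that lie in $S_a$.

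**Definition 5.1.** For $U\subseteq\mathsf{con}(\mathcal T)$ and a role $s$, let
$$
\begin{aligned}
\mathsf{cl}(U)&:=\{B\mid P\to B\text{ is a linear rule for some }P\subseteq U\},\\
\mathsf{pre}_s(U)&:=\{B\mid (\exists s.D\sqsubseteq B)\in\mathcal T\text{ for some }D\in U\}.
\end{aligned}
$$
A set $S\subseteq\mathsf{con}(\mathcal T)$ is *closed* if $\mathsf{cl}(S)\subseteq S$. A *type* is a closed set not containing $\bot$. A pair $(S,S')$ is *$s$-compatible* if $\mathsf{pre}_s(S')\subseteq S$ and $\mathsf{pre}_{\bar s}(S)\subseteq S'$. ◀

**Lemma 5.2.** The set $\mathsf{cl}(U)$ is closed and contains $U\cup\{\top\}$. ◀

*Proof.* The rules $\{B\}\to B$ and $\emptyset\to\top$ give the containment. Let $P\to B$ be linear, and for each $C\in P$ let $P_C\to C$ be linear with $P_C\subseteq U$. The union of the sets $P_C$ entails $B$ and has no member higher than $B$. A member of height $h(B)$ can only come from a $P_C$ with $h(C)=h(B)$. There is at most one such $C$, and its $P_C$ has at most one such member. So $\bigcup_C P_C\to B$ is linear, and $B\in\mathsf{cl}(U)$. ∎

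The next lemma is the heart of the proof.

**Lemma 5.3.** Let $S$ be a type, let $A\in S$, and let $A\sqsubseteq\exists s.D$ be in $\mathcal T$. Then there is a type $S'$ such that $D\in S'$ and $(S,S')$ is $s$-compatible. ◀

*Proof.* Put $U:=(\{D\}\setminus\{\top\})\cup\mathsf{pre}_{\bar s}(S)$ and $S':=\mathsf{cl}(U)$. By Lemma 5.2, $S'$ is closed, contains $D$ and includes $\mathsf{pre}_{\bar s}(S)$. By (S3), (S4) and $h(s)=h(\bar s)$,
$$\text{every member of $U$ has height at least } h(A). \tag{1}$$

For each $Y\in U\setminus\{D\}$, choose $Y^\circ\in S$ such that $\exists\bar s.Y^\circ\sqsubseteq Y$ is in $\mathcal T$. For $P\subseteq U$, let $P^\circ:=\{Y^\circ\mid Y\in P\setminus\{D\}\}\subseteq S$. In a model of $\mathcal T$, an element satisfying $A$ and $P^\circ$ has an $s$-successor in $D$, and the chosen GCIs force this successor to satisfy the rest of $P$. Thus
$$\mathcal T\models A\sqcap P^\circ\sqsubseteq\exists s.P. \tag{2}$$

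If $\bot\in S'$, then (2) with $P=U$ gives $\mathcal T\models S\sqsubseteq\bot$. As all members of $S$ are lower than $\bot$, the rule $S\to\bot$ is then linear, contradicting $\bot\notin S$. So $S'$ is a type.

It remains to show $\mathsf{pre}_s(S')\subseteq S$. Let $\exists s.E\sqsubseteq F$ be in $\mathcal T$ with $E\in S'$, and take a linear rule $P\to E$ with $P\subseteq U$. By (2), $\mathcal T\models A\sqcap P^\circ\sqsubseteq F$. We also have $h(A)\le h(s)\le h(F)$ and
$$h(Y^\circ)\le h(Y)\le h(E)\le h(F)\qquad\text{for all }Y\in P\setminus\{D\}. \tag{3}$$
At most one member of $P$ has height $h(E)$, so at most one member of $P^\circ$ has height $h(F)$. Hence $\{A\}\cup P^\circ\to F$ is a linear rule, which gives $F\in S$, unless
$$h(A)=h(Y^\circ)=h(F)\qquad\text{for some }Y\in P\setminus\{D\}.$$

In this last case, all inequalities in (3) are equalities for this $Y$, so (S4) forces $Y^\circ=Y$ and $E=F$. By (1), every member of $P$ has height at least $h(A)=h(E)$, so linearity forces $P=\{Y\}$. Therefore $P=\{Y^\circ\}\subseteq S$, and the rule $P\to E$ itself gives $F=E\in S$. ∎

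**Lemma 5.4.** Let $\mathcal A$ be an ABox such that no $S_b$ contains $\bot$. Then $(\mathcal A,\mathcal T)$ has a model $\mathcal M$ such that, for all $a\in\mathsf{ind}(\mathcal A)$ and $B\in\mathsf{con}(\mathcal T)$, we have $a^{\mathcal M}\in B^{\mathcal M}$ if and only if $B\in S_a$. ◀

*Proof.* Each $S_a$ contains $\top$. It is also closed: if $P\to B$ is linear and $P\subseteq S_a$, then the (rule) path of $P\to B$ can be traversed at $a$ and continued by an accepting run of $\mathfrak A_X$. So each $S_a$ is a type.

Let the domain of $\mathcal M$ be the set of all types. For $a\in\mathsf{ind}(\mathcal A)$, concept names $B$ of $\mathcal T$ and all role names $r$, put
$$a^{\mathcal M}:=S_a,\qquad B^{\mathcal M}:=\{S\mid B\in S\},\qquad r^{\mathcal M}:=\{(S,S')\mid (S,S')\text{ is $r$-compatible}\}.$$
Other concept names denote the whole domain, and other individual names are interpreted arbitrarily. The equation for $B^{\mathcal M}$ also holds for $\top$ and $\bot$. The one for $r^{\mathcal M}$ also holds for inverse roles, since $(S,S')$ is $\bar r$-compatible exactly when $(S',S)$ is $r$-compatible.

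*The TBox holds.* GCIs of the first two forms hold because they are linear rules. Those of the third form hold by Lemma 5.3, and those of the fourth by compatibility.

*The ABox holds.* If $B(a)\in\mathcal A$ with $B\in\mathsf{con}(\mathcal T)$, then $B\in S_a$ by (data). If $s(a,b)\in\mathcal A$, then prefixing accepting runs with (succ) edges gives $\mathsf{pre}_s(S_b)\subseteq S_a$ and $\mathsf{pre}_{\bar s}(S_a)\subseteq S_b$. Hence $(S_a,S_b)\in s^{\mathcal M}$. ∎

*Proof of Theorem 3.2, items 1 and 2.* If some $S_b$ contains $\bot$, then $(\mathcal A,\mathcal T)$ has no model, by Lemma 4.1. Otherwise it has the model $\mathcal M$ of Lemma 5.4. This proves item 2. In the consistent case, $(\mathcal A,\mathcal T)\models A(a)$ implies $a^{\mathcal M}\in A^{\mathcal M}$, that is, $A\in S_a$. The converse is Lemma 4.1. ∎

**Corollary 5.5.** For a fixed stratified TBox $\mathcal T$ and concept name $A$, deciding $(\mathcal A,\mathcal T)\models A(a)$ over arbitrary ABoxes is in NL. ◀

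*Proof.* Guess, step by step, an accepting run of $\mathfrak A_A$ from $a$ or of $\mathfrak A_\bot$ from some individual, treating nested tests recursively. It suffices to store one individual and one state per nesting level, and the number of levels is fixed. ∎

## 6. Limits of the Statement

We finish by proving item 3 and explaining the two points at which our statement is more explicit than that of [1].

*Proof of Theorem 3.2, item 3.* Let $q'$ be an N2RPQ that is correct on all ABoxes. If every ABox is consistent with $\mathcal T$, item 1 suffices. Otherwise, take an inconsistent ABox $\mathcal B$ and a fresh individual $a$. Then $\mathcal B\cup\{\top(a)\}\models q'(a)$. No run from $a$ can leave $a$, so $\{\top(a)\}\models q'(a)$. Correctness of $q'$ gives $\mathcal T\models\top\sqsubseteq A$. Thus $\emptyset\to A$ is a linear rule, and both sides of the equivalence for $q_A$ are always true. ∎

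**Example 6.1.** The TBox $\{A\sqsubseteq\bot\}$ is inconsistent with $\{A(b)\}$ and does not entail $\top\sqsubseteq A$. By the preceding argument, no N2RPQ rewrites $A$ on all ABoxes. ◀

**Remark 6.2.** If the preorder of [1] could place $\top$ anywhere, the order $r_1,r_2\prec A\prec B_1,B_2\prec C\prec t\prec\top$ would admit the TBox
$$\exists r_1.A\sqsubseteq B_1,\quad \exists r_2.A\sqsubseteq B_2,\quad B_1\sqcap B_2\sqsubseteq C,\quad C\sqsubseteq\exists t.\top,\quad \exists t.\top\sqsubseteq A.$$
This TBox evaluates monotone circuits of fan-in two. Label the true inputs with $A$, give each AND gate an $r_i$-edge to its $i$-th argument, and give each OR gate both kinds of edge to both arguments. Then $A$ is entailed exactly at the true inputs and gates, so instance checking would be PTime-hard in data complexity. ◀

## 7. Conclusions and Future Work

The rewriting theorem for $\mathcal{ELI}^\bot_\preceq$, with inconsistency treated as in Theorem 3.2, rests on one local fact: a $\bot$-free set closed under linear rules has all the successors that the TBox requires. The combined complexity of the logic is the subject of a separate theorem of [1], which we neither use nor reprove. Our construction includes every linear rule, and for an implementation it would be useful to generate only a small sufficient subset.
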